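# Near-Optimal Acceleration for Monotone Problems with Any Convex Numerical Range using a Proximal Gap at Every Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inclusion $0\in V(x)+\partial g(x)$, where $g$ is convex, $V$ is Lipschitz and monotone, and an error bound holds with modulus $\mu$. The Jacobians of $V$ have numerical range in $K+[0,\mu]$. Here $K\ni0$ is any compact convex subset of the closed right half-plane that is symmetric about the real axis. Let $L=\max_{z\in K}|z|$ and $\kappa=L/\mu$. We determine the deterministic, dimension-free oracle complexity up to a factor $\kappa^{o(1)}$, uniformly in $K$. It is $\log(1/\varepsilon)$ divided by the Green's function of $K$ at $-\mu$, as for linear systems. One method, given only $L$, attains this bound for all $K$ and $\mu$. It converges globally and does not need a unique solution.

**2020 Mathematics Subject Classification:** Primary 47H05, 90C25, 90C60; Secondary 47A12, 65K15, 30C85. **Keywords:** acceleration, error bound, numerical range, Green's function, oracle complexity.

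## 1 Introduction

**Notations.** We work in $\mathbb R^n$ with the Euclidean norm. The letters $C,c$ denote positive absolute constants that may change between lines. The symbols $O(\cdot)$ and $\asymp$ hide only such constants. The numerical range of a real matrix $J$ is
$$\operatorname{num}(J)=\{v^*Jv: v\in\mathbb C^n,\ \|v\|=1\}.$$

Let $\theta\in(0,\pi/2]$. A Lipschitz map is *$\theta$-sectorial* if, almost everywhere, its Jacobian $J$ has numerical range in the closed sector $|\arg z|\le\theta$. Equivalently,
$$\cos\theta\,|\langle Ja,b\rangle-\langle Jb,a\rangle|\le\sin\theta\,(\langle Ja,a\rangle+\langle Jb,b\rangle)\qquad\forall a,b\in\mathbb R^n.\tag{1.1}$$
These matrices form a closed convex cone. Hence the property survives sums, mollification, and pointwise limits with bounded Lipschitz constants. Standard facts on monotone operators are in [6].

Necoara, Nesterov and Glineur [17] obtained linear rates under several weakenings of strong convexity. The draft [1] isolates the inequality behind acceleration, the proximal gradient gap, in order to reach a wider class of problems. Its theorem needs the modulus $\mu$, and it needs the extrapolated iterates to share one projection onto the solution set. For convex minimization, Aujol et al. [4] obtain acceleration without a common projection. Li and Wang [14] treat every constant momentum in $[0,1)$ under strong convexity. We ask how much acceleration is possible when $\nabla f$ is replaced by a vector field $V$ that need not be a gradient.

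For linear systems the answer is classical. The best rate is given by the Green's function of a set containing the spectrum [11]. Dimension-free bounds hold if that set is convex and contains the numerical range [7, 10]. Azizian et al. [5] carried these *spectral shapes* over to smooth games, but their guarantees for nonlinear fields are local. Global accelerated bounds are known under additional structure, such as a given splitting into a gradient and a monotone part [9], or a convex-concave objective [19]. We know of no global result for a general shape.

**Major results.** Let $K$, $\mu$ and the problem satisfy Assumption 2.2, which includes $\kappa\ge600$. Let $\theta_K(r)$ be the largest argument of a point of $K$ of modulus $r$, and set
$$\mathcal N(K,\mu)=\exp\int_\mu^L\frac{\pi}{2(\pi-\theta_K(r))}\,\frac{dr}{r}.$$

(i) One deterministic method, given only $L$, reduces the distance to the solution set by a factor $\varepsilon\le1/4$ within
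$$\mathcal N(K,\mu)\;e^{C\sqrt{\log\kappa\,\log\log\kappa}}\;\log(1/\varepsilon)$$
evaluations of $V$ and of the proximal map of $g$ (Theorem 3.9).

(ii) In high enough dimension, every deterministic method needs at least $\mathcal N(K,\mu)\log(1/(2\varepsilon))/47$ evaluations on some affine problem in the class (Theorem 3.11).

(iii) Consider any bounded, closed, uniformly strongly monotone family of Jacobians that is stable under direct sums and compressions. Its nonlinear equations are at most $\kappa^{o(1)}$ times harder than its affine ones, for deterministic methods (Corollary 4.2).

The upper bound is a complexity result and is not tuned for practice. We do not know whether the factor $\kappa^{o(1)}$ can be removed for general $K$.

The proof has two parts. First, $K+\lambda$ lies in a sector whose angle depends on the scale $\lambda$, and a sector gives a gap inequality free of function values. Second, the resulting methods can be nested across scales. A length-area estimate shows that the product of their costs matches the Green's function.

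Several tools come from elsewhere. Multiplier inequalities and the continuation argument come from control theory [21, 16, 12]. Extension to a half-plane is a standard device for nonlocal operators [8]. Yarotsky [20] used power-law memory on quadratic problems. Nested regularization appears in [15, 3, 19], with a subpolynomial overhead in [19]. The search over schedules follows Levin [13], the resisting oracle follows [18], and the length-area method is in Ahlfors [2].

## 2 Background materials for the proofs

**Definition 2.1 (shape and index)** *A shape is a compact convex set $K\subseteq\{\operatorname{Re}z\ge0\}$ that is symmetric about the real axis, contains $0$, and has $L:=\max_{z\in K}|z|>0$. For $0<r\le L$, $0\le\theta\le\pi/2$ and $0<\mu\le L$, set*
$$\theta_K(r)=\max\{\arg z: z\in K,\ |z|=r\},\qquad p(\theta)=\frac{\pi}{2(\pi-\theta)},$$
$$\mathcal N(K,\mu)=\exp\int_\mu^L p(\theta_K(r))\frac{dr}r.$$

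The function $\theta_K$ is nonincreasing, because $K$ is convex and contains $0$. The function $p$ increases from $1/2$ to $1$ and is $(2/\pi)$-Lipschitz. In particular, $\sqrt{L/\mu}\le\mathcal N(K,\mu)\le L/\mu$.

**Assumption 2.2 (problems of shape $K$)** Let $K$ be a shape and $\kappa:=L/\mu\ge600$. Put $A=V+\partial g$ and $X^+=A^{-1}(0)$. We assume:

(i) $g$ is closed, convex and proper.

(ii) $V:\mathbb R^n\to\mathbb R^n$ is Lipschitz, and $\operatorname{num}(\nabla V(x))\subseteq K+[0,\mu]$ for almost every $x$.

(iii) $X^+\ne\emptyset$, and $\|a\|\ge\mu\operatorname{dist}(x,X^+)$ whenever $a\in A(x)$.

By (ii), $V$ is monotone, so $A$ is maximally monotone. The norm of a matrix is at most twice its numerical radius, so $V$ is $4L$-Lipschitz. If the numerical ranges lie in $K+\mu$, then $V$ is $\mu$-strongly monotone and (iii) is automatic.

The next two definitions give the momentum and the gap used at one scale. The absolute constants $\eta_0\in(0,1]$ and $C_0\ge1$ are fixed in Lemma 3.3.

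**Definition 2.3 (momentum weights)** *Let $\theta\in(0,\pi/2]$ and $\Lambda\ge1$. Put $\gamma=1/p(\theta)=2-2\theta/\pi$ and $\eta=\eta_0\cos^2\theta$. Define $w_j\ge0$ by*
$$\sum_{j\ge1}w_j\xi^j=\frac{e^{-2\delta}\xi}{1-e^{-2\delta}\xi}+\eta\,\frac{e^{-2\delta}\xi}{(1-e^{-2\delta}\xi)^\gamma},$$
*where $\delta>0$ is the unique number for which $\sum_jw_j=\Lambda$.*

The sum decreases in $\delta$ and is less than $1$ at $\delta=1$, so $\delta<1$. Write $\nu=\cos^2\theta$ if $\theta<\pi/2$, and $\nu=1$ if $\theta=\pi/2$. The two terms give $\Lambda\ge(e^{2\delta}-1)^{-1}$ and $\Lambda\ge\eta e^{-2}(2\delta)^{-\gamma}$. Using the first bound when $\theta=\pi/2$ and the second otherwise,
$$\delta\ge c\,\nu\,\Lambda^{-p(\theta)}.\tag{2.1}$$

We use the transforms $\hat u(\omega)=\sum_k u_ke^{-i\omega k}$ and $\hat u(\omega)=\int u(t)e^{-i\omega t}dt$. A Fourier multiplier and its symbol share one letter.

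**Definition 2.4 (proximal gap along a path)** *Let $\theta\in(0,\pi/2)$, $\delta\in(0,1]$ and $\beta=C_0/\cos\theta$. Define*
$$M(\omega)=i\omega\cos\theta+\sqrt{\delta^2+\omega^2\sin^2\theta},\qquad D(\omega)=|e^{\delta+i\omega}-1|^2,$$
$$m(\omega)=D(\omega)\sum_{j\in\mathbb Z}\frac1{\overline{M(\omega+2\pi j)}\,\bigl(1+M(\omega+2\pi j)\bigr)}.$$
*Given a Lipschitz map $R$, a base point $z$, and a function $u$ on $\mathbb Z$ or $\mathbb R$, put*
$$(\mathcal Ru)(t)=e^{\delta t}\bigl(R(z+e^{-\delta t}u(t))-R(z)\bigr).$$
*For $u\in\ell^2(\mathbb Z;\mathbb R^n)$ and $r=\mathcal Ru$, the gap is*
$$\mathcal E(u)=\langle r,mu\rangle+\beta\langle r,D(u-r)\rangle .$$

Note that $\operatorname{Re}M>0$ and $|M(\omega)|^2=\delta^2+\omega^2$. All three multipliers map real functions to real functions.

**Definition 2.5 (solver at one scale)** *Let $\lambda>0$. A $\lambda$-solver takes any right-hand side $d$ and any start $s$, and returns a pair $(x,a)$ with $a\in A(x)$ and*
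$$\|a+\lambda x-d\|\le\tfrac\lambda2\|s-\hat x\|,\qquad \hat x:=(A+\lambda I)^{-1}d.$$

Monotonicity gives $\lambda\|x-\hat x\|\le\|a+\lambda x-d\|$. Hence $q$ chained calls, each started at the previous output, give
$$\lambda\|x-\hat x\|\le\|a+\lambda x-d\|\le2^{-q}\lambda\|s-\hat x\|.\tag{2.2}$$

**Lemma 2.6 (the proximal residual keeps the sector)** *Let $S=S_0+\partial g$, where $S_0$ is Lipschitz and $\theta$-sectorial, and $g$ is closed, convex and proper. For $\rho>0$, put $T=(I+S/\rho)^{-1}$. Then $R=I-T$ is firmly nonexpansive and $\theta$-sectorial.*

*Proof.* Firm nonexpansiveness follows from maximal monotonicity of $S$.

Suppose first that $g=0$. Then $I+S/\rho$ is a bi-Lipschitz bijection. So almost everywhere $\nabla R=J(I+J)^{-1}$, where $J=\rho^{-1}\nabla S\circ T$. For $v=(I+J)v'$, the number
$$v^*(\nabla R)v=v'^*Jv'+\|Jv'\|^2$$
lies in the sector.

For general $g$, replace $\partial g$ by the gradient of the Moreau envelope $g_\epsilon$. This gradient is Lipschitz, with symmetric positive semidefinite Jacobian. So the first case applies to the resulting resolvent $T_\epsilon$.

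Let $x=Ty$, with $y=x+(S_0(x)+a)/\rho$ and $a\in\partial g(x)$. Then $\nabla g_\epsilon(x+\epsilon a)=a$. Hence $x+\epsilon a=T_\epsilon y_\epsilon$ for points $y_\epsilon\to y$. Since $T_\epsilon$ is nonexpansive, $T_\epsilon y\to Ty$, and the sector condition passes to the limit. ∎

## 3 From the gap inequality to the convergence rate

In Lemmas 3.1–3.5, the map $R$ is firmly nonexpansive and $\theta$-sectorial. Thus $\mathcal R$ is monotone and $1$-Lipschitz on $L^2$ and on $\ell^2$, and $\mathcal R0=0$.

**Lemma 3.1 (gap inequality part I)** *Let $\theta<\pi/2$. Then $\langle\mathcal R\phi,M\phi\rangle_{L^2}\ge0$ for all $\phi\in H^1(\mathbb R;\mathbb R^n)$.*

*Proof.* By mollification and density, we may assume that $R$ is smooth and $\hat\phi\in C_c^\infty$. Let
$$\sigma(\omega)=\frac{\delta\cos\theta+\sqrt{\delta^2+\omega^2\sin^2\theta}}{\sin\theta}\ge\delta.$$
This function solves
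$$\sin\theta\,(\omega^2+\delta^2-\sigma^2)+2\delta\sigma\cos\theta=0.\tag{3.1}$$

Extend $\phi$ to the half-plane $\tau\ge0$ by $\hat U(\omega,\tau)=e^{-\sigma(\omega)\tau}\hat\phi(\omega)$. Put $W(\cdot,\tau)=\mathcal RU(\cdot,\tau)$. All derivatives of $U$ are square integrable, and $W\in H^1$.

Write $\partial=\partial_t-\delta$, with adjoint $\partial^*=-\partial_t-\delta$. With $J=\nabla R(z+e^{-\delta t}U)$, the chain rule gives $\partial W=J\,\partial U$ and $W_\tau=JU_\tau$. Therefore
$$\begin{aligned}
0&\underset{(1)}{\le}\iint\sin\theta\bigl(\langle\partial W,\partial U\rangle+\langle W_\tau,U_\tau\rangle\bigr)+\cos\theta\bigl(\langle\partial W,U_\tau\rangle-\langle W_\tau,\partial U\rangle\bigr)\\
&\underset{(2)}{=}\iint\bigl\langle W,\ \sin\theta\,(\partial^*\partial U-U_{\tau\tau})-2\delta\cos\theta\,U_\tau\bigr\rangle+\int_{\tau=0}\bigl\langle W,\ \cos\theta\,\partial U-\sin\theta\,U_\tau\bigr\rangle\\
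&\underset{(3)}{=}\langle\mathcal R\phi,M\phi\rangle .
\end{aligned}$$
Step (1) is (1.1) with $a=\partial U$ and $b=U_\tau$. Step (2) integrates by parts and uses $\partial+\partial^*=-2\delta$. In step (3), the double integral vanishes by (3.1), and the boundary symbol is $(i\omega-\delta)\cos\theta+\sigma\sin\theta=M$. ∎

In the limit $\theta\to0$, the map $R$ is a gradient and $M=\delta+i\omega$. The lemma is then a continuous form of the combination in [1, Lemma 3.7]: the gap at the solution plus the gap at the previous iterate, weighted so that function values telescope.

**Lemma 3.2 (gap inequality part II)** *Let $\theta<\pi/2$. Then $\mathcal E(u)\ge0$ for all $u\in\ell^2$.*

*Proof.* Put $y_k=z+e^{-\delta k}u_k$. Since $D=|1-e^{\delta-i\omega}|^2$,
$$\langle r,D(u-r)\rangle=\sum_ke^{2\delta k}\Bigl(\langle Ry_k-Ry_{k-1},y_k-y_{k-1}\rangle-\|Ry_k-Ry_{k-1}\|^2\Bigr)\ge0 .$$

For the other term, let $\chi(t)=e^{\delta t}\mathbf 1_{[0,1)}(t)$. Put $\tilde u=\sum_ku_k\chi(\cdot-k)$, and define $\tilde r$ in the same way. Then $\mathcal R\tilde u=\tilde r$.

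The function $\phi=(1+M)^{-1}\tilde u$ lies in $H^1$, and $M\phi=\tilde u-\phi$. Monotonicity and Lemma 3.1 give
$$\langle\tilde r,M\phi\rangle=\langle\mathcal R\tilde u-\mathcal R\phi,\tilde u-\phi\rangle+\langle\mathcal R\phi,M\phi\rangle\ge0 .$$
Since $|\hat\chi|^2=D/|M|^2$, Plancherel's identity shows that the left side equals
$$\frac1{2\pi}\int_{\mathbb R}\frac{D}{\overline M(1+M)}\,\hat r^*\hat u\,d\omega .$$
The functions $D,\hat r,\hat u$ are $2\pi$-periodic. Folding the integral onto $[-\pi,\pi]$ gives $\langle r,mu\rangle$. ∎

### 3.1 Preparations at one scale

For $\zeta=\delta+i\omega$, define
$$P^{(1)}=\frac1{e^\zeta-1},\qquad P^{(2)}=\frac{e^{-\zeta}}{(1-e^{-\zeta})^\gamma},\qquad P_t=P^{(1)}+tP^{(2)} .$$
These operators are strictly causal: the output at index $k$ depends only on inputs at indices below $k$. Their norms are at most $C\delta^{-2}$ when $0\le t\le1$. With the parameters of Definition 2.3, $P_\eta$ is convolution with $(e^{\delta j}w_j)_{j\ge1}$.

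**Lemma 3.3 (one scale part I)** *There are absolute constants $C_0,\eta_0$ with the following property. For all $\theta\in(0,\pi/2)$, $\delta\in(0,1]$, $0\le t\le\eta_0\cos^2\theta$ and $|\omega|\le\pi$,*
$$Q:=\operatorname{Re}\bigl((m+\beta D)P_t\bigr)+\beta D\ge\tfrac12\cos\theta,\qquad|m+\beta D|\le C\beta .$$

*Proof.* By symmetry, take $\omega\ge0$. Put $\alpha=\arg\zeta\in[0,\pi/2)$. Then $|M|=|\zeta|$ and $\arg M=\arcsin(\cos\theta\sin\alpha)$. This function of $\alpha$ is concave on $[0,\pi/2]$, with endpoint values $0$ and $\pi/2-\theta$. Hence
$$(\gamma-1)\alpha\le\arg M\le\alpha .$$
So $\alpha-\arg M\in[0,\theta]$ and $\gamma\alpha-\arg M\in[0,\pi/2]$, which gives
$$\operatorname{Re}(\zeta/M)\ge\cos\theta,\qquad\operatorname{Re}(M\zeta^{-\gamma})\ge0.\tag{3.2}$$

In the series for $m$, the term $j=0$ differs from $1/\overline M$ by at most $1$. Each other term has modulus at most $|\omega+2\pi j|^{-2}$. Also, $(e^\zeta-1)/\zeta$ is analytic and has no zero on the rectangle $[0,1]+i[-\pi,\pi]$. Uniformly on this rectangle and in $\gamma\in[1,2]$, we get
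$$m=D/\overline M+O(D),\qquad D\asymp|\zeta|^2,\qquad P^{(2)}=\zeta^{-\gamma}\bigl(1+O(|\zeta|)\bigr).$$
This proves the bound on $|m+\beta D|$.

Because $|e^\zeta|>1$, we have $\operatorname{Re}P^{(1)}\ge-1/2$. Together with (3.2), this gives
$$\begin{aligned}
\operatorname{Re}(mP^{(1)})&=\operatorname{Re}\frac{e^\zeta-1}{M}+O(|\zeta|)\ge\cos\theta-C|\zeta|,\\
\beta D\,(1+\operatorname{Re}P^{(1)})&\ge c\beta|\zeta|^2,\\
\operatorname{Re}\bigl((m+\beta D)P^{(2)}\bigr)&=\frac D{|\zeta|^2}\operatorname{Re}(M\zeta^{-\gamma})+O(\beta|\zeta|^{2-\gamma})\ge-C\beta .
\end{aligned}$$
Add the first two lines and $t$ times the third. Minimizing over $|\zeta|$ yields
$$Q\ge\cos\theta-C/\beta-C\beta t\ge\cos\theta\,\bigl(1-C/C_0-CC_0\eta_0\bigr).$$
Choose $C_0$ large, and then $\eta_0$ small. ∎

**Lemma 3.4 (one scale part II)** *Take the parameters of Definition 2.3. Let $u$ and $h$ vanish at negative indices, with $h\in\ell^2$ and $u+P_\eta\mathcal Ru=h$. Then $u\in\ell^2$ and $\|u\|\le C\nu^{-1}\delta^{-2}\|h\|$.*

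*Proof.* Keep $\delta$ fixed, and consider $u+P_t\mathcal Ru=h$ for $0\le t\le\eta$. By strict causality, $h$ determines $u$. Call $t$ *stable* if $h\in\ell^2$ always implies $u\in\ell^2$. Write $r=\mathcal Ru$.

For $t=0$, the equation gives
$$u_{k+1}=h_{k+1}+e^{-\delta}(u_k-r_k-h_k).$$
Since $I-R$ is nonexpansive, $\|u_k-r_k\|\le\|u_k\|$. So $0$ is stable, with $\|u\|\le2\|h\|/(1-e^{-\delta})$. This settles the case $\theta=\pi/2$, where $\eta=0$.

Now let $\theta<\pi/2$, and suppose that $t$ is stable. Substituting $u=h-P_tr$ in Lemma 3.2 and using Lemma 3.3,
$$0\le\mathcal E(u)\le\langle r,(m+\beta D)h\rangle-\tfrac12\cos\theta\,\|r\|^2 .$$
Hence $\|r\|\le C\nu^{-1}\|h\|$. So $\|u\|\le H_0\|h\|$, where $H_0=C\nu^{-1}\delta^{-2}$ does not depend on $t$.

Let $\|\cdot\|_N$ be the norm over indices $0,\dots,N$. Truncating the input and using causality, we get $\|u\|_N\le H_0\|h\|_N$ for every input $h$.

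If $u$ solves the equation for another parameter $t'$, then $u+P_t\mathcal Ru=h-(t'-t)P^{(2)}\mathcal Ru$. Therefore
$$\|u\|_N\le H_0\|h\|+H_0|t'-t|\,\|P^{(2)}\|\,\|u\|_N\qquad\forall N.$$
So $t'$ is stable whenever $|t'-t|\le(2H_0\|P^{(2)}\|)^{-1}$. Finitely many such steps lead from $0$ to $\eta$. ∎

**Lemma 3.5 (one scale part III)** *Take the parameters of Definition 2.3, and let $z+\Lambda R(z)=s$. For arbitrary errors $e_j$, let*
$$y_k=s-\sum_{j=0}^{k-1}w_{k-j}\bigl(R(y_j)+e_j\bigr),\qquad k\ge0 .$$
*Then, with $H=C\nu^{-1}\delta^{-5}\ge1$, every $N\ge0$ satisfies*
$$\|y_N-z\|\le H\Bigl(e^{-\delta N}\|s-z\|+\max_{j<N}\|e_j\|\Bigr).$$

*Proof.* Set $e_j=0$ for $j\ge N$, which does not change $y_N$. Put $u_k=e^{\delta k}(y_k-z)$ for $k\ge0$, and $u_k=0$ otherwise. Define $v_j=e^{\delta j}R(z)$ for $j<0$, and $v_j=-e^{\delta j}e_j$ for $j\ge0$.

Since $s-z=\sum_{j\ge1}w_jR(z)$, the recursion says that $(u+P_\eta\mathcal Ru)_k=(P_\eta v)_k$ for $k\ge0$. Moreover $\|R(z)\|\le\|s-z\|$, so
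$$\|v\|\le(2\delta)^{-1/2}\Bigl(\|s-z\|+e^{\delta N}\max_{j<N}\|e_j\|\Bigr).$$
Apply Lemma 3.4, and use $\|P_\eta\|\le C\delta^{-2}$ and $e^{\delta N}\|y_N-z\|\le\|u\|$. ∎

### 3.2 Proving the rate across all scales

Assumption 2.2 holds throughout this subsection. The *cost* of a procedure is its number of evaluations of $V$.

At the scale $\lambda_0=16L$, one proximal gradient step is a solver. Given $d$ and $s$, return
$$x=\operatorname{prox}_{g/\lambda_0}\bigl((d-V(s))/\lambda_0\bigr),\qquad a=V(x)+d-V(s)-\lambda_0x.\tag{3.3}$$
Then $a\in A(x)$. The map $s\mapsto x$ is $\frac14$-Lipschitz and fixes $\hat x$. Hence
$$\|a+\lambda_0x-d\|=\|V(x)-V(s)\|\le5L\|s-\hat x\|\le\tfrac{\lambda_0}2\|s-\hat x\| .$$
This solver has cost $2$ and uses one proximal map. All later procedures access the problem only through (3.3).

**Definition 3.6 (lifting)** *Let $b\ge2$ be an integer, $B=2^b$, and $\theta\in G_b:=\{\pi j/(2b):1\le j\le b\}$. Take the weights of Definition 2.3 with $\Lambda=2B-2$. For $\lambda>0$, put*
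$$\rho=(B-\tfrac12)\lambda,\qquad q=\lceil C_1b\rceil,\qquad N=\lceil C_1b^3B^{p(\theta)}\rceil .$$
*Given an inner procedure for the scale $B\lambda$, its lift to the scale $\lambda$ acts on $(d,s)$ as follows. For $k=0,\dots,N$:*

(i) *Set $y_k=s-\sum_{j<k}w_{k-j}(y_j-x_j)$.*

(ii) *Obtain $(x_k,a_k)$ by $q$ chained inner calls, started at $s$, with right-hand side $d_k=d+\rho y_k-\frac\lambda2s$.*

*The output is $(x_N,a_N)$.*

**Lemma 3.7 (lifting a solver)** *There is an absolute constant $C_1\ge1$ with the following property. If the inner procedure is a $B\lambda$-solver and $V+\frac\lambda2I$ is $\theta$-sectorial, then the lift is a $\lambda$-solver. It makes at most $Cb^4B^{p(\theta)}$ inner calls.*

*Proof.* The number of calls is $q(N+1)$. Let $\hat x=(A+\lambda I)^{-1}d$ and $\Delta=\|s-\hat x\|$. Define
$$S(x)=A(x)+\tfrac\lambda2(x+s)-d,\qquad T=(I+S/\rho)^{-1},\qquad R=I-T .$$
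Lemma 2.6 applies to $R$, and $Ty_k=(A+B\lambda I)^{-1}d_k$.

Since $\frac\lambda2(s-\hat x)\in S(\hat x)$, the point $z=\hat x+\frac\lambda{2\rho}(s-\hat x)$ satisfies
$$Tz=\hat x,\qquad z+\Lambda R(z)=s,\qquad\|s-z\|\le\Delta .$$
So $(y_k)$ is the sequence of Lemma 3.5, with $e_j=Ty_j-x_j$. By (2.2),
$$\|e_j\|\le\frac{\|a_j+B\lambda x_j-d_j\|}{B\lambda}\le2^{-q}\bigl(\Delta+\|y_j-z\|\bigr).\tag{3.4}$$

On the grid $G_b$ we have $\nu\ge b^{-2}$. By (2.1), $\delta\ge cb^{-2}B^{-p(\theta)}$, and hence $H\le B^C$. Put $\epsilon=3H2^{-q}$. A large enough absolute constant $C_1$ ensures
$$\epsilon+H\epsilon+He^{-\delta N}\le\frac1{4B}.\tag{3.5}$$
By induction, Lemma 3.5 and (3.4) give $\|y_j-z\|\le2H\Delta$ for all $j\le N$, so that the right side of (3.4) is at most $\epsilon\Delta$. Applying Lemma 3.5 once more,
$$\|y_N-z\|\le H(e^{-\delta N}+\epsilon)\Delta,\qquad\|x_N-\hat x\|\le\epsilon\Delta+\|y_N-z\| .$$

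Finally, $\rho z-\frac\lambda2s=(B-1)\lambda\hat x$, so
$$a_N+\lambda x_N-d=(a_N+B\lambda x_N-d_N)+\rho(y_N-z)-(B-1)\lambda(x_N-\hat x).$$
The norm of this vector is at most $2B\lambda(\epsilon\Delta+\|y_N-z\|)$. By (3.5), this is at most $\lambda\Delta/2$. ∎

For $\ell\ge1$, put $b_\ell=\lceil\ell\log(\ell+1)\rceil+1$. A *schedule* of depth $\ell$ is a tuple $(\theta_1,\dots,\theta_\ell)\in(G_{b_\ell})^\ell$. With $B=2^{b_\ell}$ and $\lambda_i=\lambda_0B^{-i}$, it defines a procedure as follows. Start from (3.3), and for $i=1,\dots,\ell$ lift from $\lambda_{i-1}$ to $\lambda_i$ with angle $\theta_i$.

Even if the angles do not suit the problem, the procedure returns a pair with $a\in A(x)$. Its cost depends only on the schedule and is at least $2^{\ell b_\ell/2}$.

**Lemma 3.8 (a schedule that follows the shape)** *Let $\ell$ be the least integer with $2^{\ell b_\ell}\ge64\kappa$. Then $\lambda_\ell\le\mu/4$, and some schedule of depth $\ell$ defines a $\lambda_\ell$-solver of cost at most $\mathcal N(K,\mu)\,e^{C\ell\log\ell}$.*

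*Proof.* The bound on $\lambda_\ell$ is immediate, and $\ell\ge2$. Write $b=b_\ell$. For $i\ge1$ put $r_i=\lambda_i/(2B)$, so that $r_i<L$. Let $\theta_i$ be the least element of $G_b$ with $\theta_i\ge\theta_K(r_i)$.

Take $z\in K$. If $|z|\ge r_i$, then
$$|\arg(z+\lambda_i/2)|\le|\arg z|\le\theta_K(r_i)\le\theta_i .$$
If $|z|<r_i$, then
$$|\arg(z+\lambda_i/2)|\le\frac{2r_i}{\lambda_i}=\frac1B\le\frac\pi{2b}\le\theta_i .$$
Adding a number from $[0,\mu]$ keeps a point in the sector. So $V+\frac{\lambda_i}2I$ is $\theta_i$-sectorial. By Lemma 3.7, the schedule defines a $\lambda_\ell$-solver of cost at most $2(Cb^4)^\ell\prod_iB^{p(\theta_i)}$.

Rounding to the grid raises $p$ by at most $1/b$. Since $\theta_K$ is nonincreasing,
$$B^{p(\theta_i)}\le2B^{p(\theta_K(r_i))}\le2\exp\int_{r_{i+1}}^{r_i}p(\theta_K(r))\frac{dr}r .$$
Multiply these bounds, and use $p\le1$ on $[r_{\ell+1},\mu]$. This gives
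$$\prod_{i=1}^\ell B^{p(\theta_i)}\le2^\ell\,\mathcal N(K,\mu)\,\frac\mu{r_{\ell+1}} .$$
By minimality of $\ell$,
$$\frac\mu{r_{\ell+1}}=\frac{B^{\ell+2}}{8\kappa}\le8\cdot2^{(\ell+2)b_\ell-(\ell-1)b_{\ell-1}}\le e^{C\ell\log\ell}.$$
The remaining factor $2(2Cb^4)^\ell$ is also at most $e^{C\ell\log\ell}$. ∎

**The method.** List all schedules in order of nondecreasing cost. From the initial point $x_0$, obtain a pair $(x,a)$ by (3.3) with $s=x_0$ and $d=\lambda_0x_0$. Then repeat the following round while $a\ne0$.

> Run the schedules in the listed order, each with $s=x$ and $d=\lambda_\ell x$, where $\lambda_\ell$ is its final scale. At the first output $(x',a')$ with $\|a'\|\le\|a\|/2$, replace $(x,a)$ by $(x',a')$ and end the round.

The only problem parameter that the method uses is $L$.

**Theorem 3.9 (convergence for a generic shape)** *Let Assumption 2.2 hold, and let $x_0\in\mathbb R^n$ and $0<\varepsilon\le1/4$. After at most*
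$$\mathcal N(K,\mu)\;e^{C\sqrt{\log\kappa\,\log\log\kappa}}\;\log(1/\varepsilon)$$
*evaluations of $V$ and of $\operatorname{prox}_{g/(16L)}$, the current point satisfies*
$$\operatorname{dist}(x,X^+)\le\varepsilon\operatorname{dist}(x_0,X^+).$$

*Proof.* Run any $\lambda$-solver with $s=x$ and $d=\lambda x$. Then $\hat x=(I+A/\lambda)^{-1}x$, so $\|x-\hat x\|\le\operatorname{dist}(x,X^+)$. By (2.2), the output obeys
$$\|a'\|\le\tfrac\lambda2\|x-\hat x\|+\lambda\|x'-x\|\le2\lambda\operatorname{dist}(x,X^+).\tag{3.6}$$
For the schedule of Lemma 3.8, we have $\lambda\le\mu/4$. The error bound and (3.6) then give $\|a'\|\le\|a\|/2$. So every round ends at this schedule or earlier.

Let $\ell$ be its depth. Then $\ell^2\log\ell\asymp\log\kappa$. Since $\mathcal N(K,\mu)\le\kappa$, its cost is at most $e^{C\ell^2\log\ell}$.

A schedule of depth $\ell'$ costs at least $2^{\ell'b_{\ell'}/2}$. So every earlier schedule has depth $\ell'\le C\ell$, and the number of earlier schedules is at most
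$$\sum_{\ell'\le C\ell}(b_{\ell'})^{\ell'}\le e^{C\ell\log\ell}.$$
Thus one round costs at most $\mathcal N(K,\mu)e^{C\ell\log\ell}$, and $\ell\log\ell\le C\sqrt{\log\kappa\log\log\kappa}$.

By (3.6), the initial pair has $\|a\|\le32L\operatorname{dist}(x_0,X^+)$. By the error bound, $\lceil\log_2(32\kappa/\varepsilon)\rceil$ rounds suffice. This number is at most $C\log\kappa\log(1/\varepsilon)$, and the factor $C\log\kappa$ is absorbed into the exponential. ∎

### 3.3 Near-optimality of the rate

Let $\Psi(w)=c_{-1}w+c_0+c_1w^{-1}+\cdots$, with $c_{-1}>0$, map $\{|w|>1\}$ conformally onto $\mathbb C\setminus K$. By Carathéodory's theorem, $\Psi$ extends continuously to the unit circle, with values in $K$.

By symmetry, the coefficients are real. Also, $\Psi$ preserves the sign of the imaginary part and maps $(-\infty,-1)$ increasingly onto $(-\infty,0)$. Define $\Gamma>0$ by
$$\Psi(-e^\Gamma)=-\mu .$$
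This is the value at $-\mu$ of the Green's function of $K$ with pole at infinity.

**Lemma 3.10 (the index bounds the Green's function)** *If $K$ is a shape and $\kappa\ge600$, then $\Gamma\le47/\mathcal N(K,\mu)$.*

*Proof.* Let $\Phi=\Psi^{-1}$ and $Z=(\Phi+\Phi^{-1}_{\rm rec}+2)/4$, where $\Phi^{-1}_{\rm rec}=1/\Phi$. Then $Z$ maps $\mathbb C\setminus K$ conformally onto $\mathbb C\setminus[0,1]$ and preserves the upper half-plane. Also $Z(-\mu)=-\sinh^2(\Gamma/2)$. Put $t=\min\{1,\sinh^2(\Gamma/2)\}$ and
$$\Omega=\{z\notin K:\ \operatorname{Im}z>0,\ e^{-\pi}t<|Z(z)|<e^\pi\},\qquad\varrho=|Z'/Z|\,\mathbf 1_\Omega .$$
The map $\log Z$ sends $\Omega$ injectively into a rectangle, so
$$\iint\varrho^2\le\pi\bigl(\log(1/t)+2\pi\bigr).$$

For $\mu<r<L$, consider the arc $\{re^{i\varphi}:\theta_K(r)<\varphi<\pi\}$, which avoids $K$. At one end, $Z$ tends to a real number below $-t$. At the other end, $Z$ approaches $[0,1]$. There are three cases.

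- If $|Z|\ge e^\pi$ somewhere on the arc, then $|Z|$ crosses $(1,e^\pi)$.
- If $|Z|\le e^{-\pi}t$ somewhere on the arc, then $|Z|$ crosses $(e^{-\pi}t,t)$.
- Otherwise the arc stays in $\Omega$, and $\arg Z$ runs from $\pi$ to $0$.

In each case, the integral of $\varrho$ along the arc is at least $\pi$. By Cauchy–Schwarz,
$$\frac{\pi^2}{r(\pi-\theta_K(r))}\le\int_{\theta_K(r)}^\pi\varrho(re^{i\varphi})^2\,r\,d\varphi .$$
Integrating over $r\in(\mu,L)$ gives $2\log\mathcal N\le\log(1/t)+2\pi$, where $\mathcal N=\mathcal N(K,\mu)$.

Since $\mathcal N\ge\sqrt{600}>e^\pi$, we have $t<1$. Therefore $\Gamma\le2\sinh(\Gamma/2)=2\sqrt t\le2e^\pi/\mathcal N$. ∎

**Theorem 3.11 (lower bound for every shape)** *Let $K$ be a shape, $\kappa\ge600$ and $k\ge0$. There is a dimension $n$ with the following property. For every deterministic method on $\mathbb R^n$ that starts at $x_0=0$ and evaluates $V$ at $k$ points, there is an affine $V$ with $\operatorname{num}(\nabla V)\subseteq K+\mu$ and zero $x^+\ne0$ for which the output $x$ satisfies*
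$$\|x-x^+\|\ge\tfrac12e^{-k\Gamma}\|x_0-x^+\| .$$
*Hence relative accuracy $\varepsilon\le1/4$ requires*
$$k\ge\frac{\log(1/(2\varepsilon))}{\Gamma}\ge\frac{\mathcal N(K,\mu)}{47}\log\frac1{2\varepsilon}.$$

*Proof.* Let $\mathsf T$ be the Toeplitz operator with symbol $\Psi$ on $\ell^2(\{0,1,\dots\})$. It acts by
$$(\mathsf T\xi)_i=c_{-1}\xi_{i-1}+\sum_{j\ge0}c_j\xi_{i+j},\qquad\xi_{-1}:=0 .$$
For a unit vector $\xi$, the number $\xi^*\mathsf T\xi$ is an average of boundary values of $\Psi$, so it lies in $K$.

Put $\xi_i=(-e^{-\Gamma})^i$. Then $(\mathsf T+\mu)\xi=c_{-1}e^\Gamma\mathbf e_0$, where $\mathbf e_0$ is the first basis vector. The coordinates of $\xi$ with $i\ge k$ have norm $e^{-k\Gamma}\|\xi\|$.

Let $\mathsf T_N$ be the leading $N\times N$ block, and let $\xi^N$ solve $(\mathsf T_N+\mu)\xi^N=c_{-1}e^\Gamma\mathbf e_0$. Since $\mathsf T+\mu$ is bounded and coercive, these Galerkin solutions converge to $\xi$. Fix $N>k$ so large that the coordinates of $\xi^N$ with $i\ge k$ have norm at least $\frac12e^{-k\Gamma}\|\xi^N\|$.

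Take $n=N+k+1$. For a matrix $U$ with orthonormal columns $u_0,\dots,u_{N-1}$, define
$$V(x)=\mu x+U\mathsf T_NU^\top x-c_{-1}e^\Gamma u_0 .$$
Its zero is $x^+=U\xi^N$. Since $K$ is convex and contains $0$, we have $\operatorname{num}(\nabla V)\subseteq K+\mu$.

We choose the columns while the method runs. Let $x_1,\dots,x_k$ be the queries. After seeing $x_j$, choose $u_{j-1}$ orthogonal to $x_1,\dots,x_j$ and to the earlier columns. At the end, choose $u_k,\dots,u_{N-1}$ orthogonal to all queries and to the output.

Then $U^\top x_j$ is supported on indices at most $j-2$. The matrix $\mathsf T_N$ raises the largest index of a support by at most one. So $V(x_j)$ depends only on $x_j$ and $u_0,\dots,u_{j-1}$, and all answers are consistent with the final $V$.

The output is orthogonal to every $u_i$ with $i\ge k$. This gives the first claim, and Lemma 3.10 gives the second. ∎

Letting $\varepsilon\to0$ in Theorems 3.9 and 3.11 shows that $1/\Gamma\le\mathcal N(K,\mu)\,\kappa^{o(1)}$. Together with Lemma 3.10, the complexity is $\Gamma^{-1}\log(1/\varepsilon)$ up to a factor $\kappa^{o(1)}$, uniformly in $K$.

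## 4 Examples covered by the assumption

### 4.1 Quasi strongly convex functions

Let $f$ be convex and $L$-smooth on $\mathbb R^n$, and let $g$ be the indicator of a closed convex set $X$. Suppose that $f$ is quasi strongly convex on $X$ with constant $\kappa_f$ [17, Definition 1]. Let $\bar x$ be the projection of $x\in X$ onto $X^+$. Every $a\in\nabla f(x)+\partial g(x)$ satisfies
$$\langle a,x-\bar x\rangle\ge\langle\nabla f(x),x-\bar x\rangle\ge\tfrac{\kappa_f}2\|x-\bar x\|^2 .$$
So Assumption 2.2 holds with $V=\nabla f$, $K=[0,L]$ and $\mu=\min\{\kappa_f/2,L/600\}$. Here $\mathcal N=\sqrt\kappa$. For this shape, the results of [17, 4] are sharper than ours by the factor $\kappa^{o(1)}$.

### 4.2 Shapes with several scales

**Proposition 4.1 (two indices)** *Let $\mu\le h\le L$ and $\theta\in[0,\pi/2]$.*

(i) *If $K$ is the filled ellipse with horizontal axis $[0,L]$ and vertical axis of length $h$, then $\mathcal N(K,\mu)\asymp\sqrt\kappa+h/\mu$.*

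(ii) *If $K=\{z:|z|\le L,\ |\arg z|\le\theta,\ |\operatorname{Im}z|\le h\}$, then $\mathcal N(K,\mu)\asymp(h/\mu)^{p(\theta)}(L/h)^{1/2}$.*

*Proof.* (i) Put $r_0=h^2/L$. In polar coordinates, the boundary is
$$r=\frac{r_0\cos\varphi}{\sin^2\varphi+(h/L)^2\cos^2\varphi}.$$
Hence $\cos\theta_K(r)\le r/r_0$ and $\sin^2\theta_K(r)\le r_0/r$. So $p(\theta_K(r))=1-O(r/r_0)$ for $r\le r_0$, and $p(\theta_K(r))=\frac12+O(\sqrt{r_0/r})$ for $r\ge r_0$. Both errors have bounded integrals against $dr/r$.

(ii) We have $\theta_K(r)=\theta$ for $r\le h$, and $\theta_K(r)=O(h/r)$ for $r\ge h$. Integrate as before. ∎

Item (i) gives a global counterpart, under a numerical range hypothesis, of the local results for ellipses in [5]. It also shows why the proof uses more than one scale. For $h=L\kappa^{-1/4}$, the index has order $\kappa^{3/4}$. The narrowest sector containing $K+\mu$ has half-angle tending to $\pi/2$, so a single lift would cost $\kappa^{1-o(1)}$.

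The shape in item (ii) arises for $V(x)=\nabla f(x)+E^\top W(Ex)$. Here $f$ is convex and $L_f$-smooth, $E$ is a matrix, and $W$ is $\sigma$-strongly monotone and $L_W$-Lipschitz. Assumption 2.2(ii) then holds with $\cos\theta=\sigma/L_W$, $h=L_W\|E\|^2$ and $L=L_f+h$.

### 4.3 Affine problems are nearly the hardest

Let $\mathcal J$ be a nonempty, norm-bounded family of real square matrices of all sizes. Suppose that it is closed under limits, direct sums, and compressions $J\mapsto U^\top JU$ with $U^\top U=I$. Suppose also that
$$\mu:=\inf\{\langle Jx,x\rangle:J\in\mathcal J,\ \|x\|=1\}>0 .$$
Lipschitz bounds, strong monotonicity, cocoercivity, sector conditions and bounds on the skew part are all preserved by these three operations. Put $K=\bigcup_{J\in\mathcal J}\operatorname{num}(J)-\mu$.

**Corollary 4.2 (reduction to affine problems)** *Suppose that $\kappa=\sup_{z\in K}|z|/\mu\ge600$, and let $0<\varepsilon\le1/4$. Consider solving $V(x)=0$ to relative distance $\varepsilon$, where $V$ is Lipschitz and $\nabla V\in\mathcal J$ almost everywhere. The deterministic, dimension-free complexity of this problem is at most $e^{C\sqrt{\log\kappa\log\log\kappa}}$ times that of its restriction to affine $V$.*

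*Proof.* Let $[z]$ be the real $2\times2$ matrix of multiplication by $z\in\mathbb C$. Suppose that $z=v^*Jv$, with $J\in\mathcal J$ and $v=a+ib$ a unit vector. Then
$$[z]=U^\top(J\oplus J)U\in\mathcal J,\qquad U=\begin{pmatrix}a&-b\\b&a\end{pmatrix}.$$
Conversely, $z\in\operatorname{num}([z])$. So $K+\mu=\{z:[z]\in\mathcal J\}$, which is compact and symmetric about the real axis. It is convex, because $\operatorname{num}([z]\oplus[z'])$ contains the segment from $z$ to $z'$. Its least real part is $\mu$. Hence $K$ is a shape, and Theorem 3.9 applies with $g=0$.

It remains to show that the matrix used in Theorem 3.11 lies in $\mathcal J$. Every real normal matrix with spectrum in $K+\mu$ lies in $\mathcal J$, because it is orthogonally equivalent to a direct sum of blocks $[z]$ and real scalars. This includes the real circulant matrices with eigenvalues $\mu+\Psi(e^{2\pi ij/q})$, $0\le j<q$.

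The entries of these circulants are Riemann sums for the Fourier coefficients of $\mu+\Psi$. So their leading $N\times N$ blocks converge to $\mu I+\mathsf T_N$ as $q\to\infty$, and this matrix lies in $\mathcal J$. The matrix in Theorem 3.11 is orthogonally equivalent to $(\mu I+\mathsf T_N)\oplus\mu I$, so it lies in $\mathcal J$ too.

Dividing the bound of Theorem 3.9 by that of Theorem 3.11 finishes the proof. ∎
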